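# Feedback in Epidemiological Causal Graphs: Identifiability from One Cross-Section with Unknown Timing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal discovery for mixed ordinal, count and continuous data usually takes acyclicity for granted, although the variables of an epidemiological study often act on each other. This paper asks whether the data can settle the matter. We keep the ordered logit and exponential family mechanisms of the bipartite structured statistical model, allow directed cycles, and let the variables respond one at a time in an irregular, unobserved order. When ordinal nodes have at least three categories and exponential family nodes are unbounded, we prove that the graph is acyclic if and only if the joint distribution dominates a positive multiple of the product of its marginals. This holds at every parameter value and requires neither equilibrium nor a model of the timing. For Poisson and Gaussian nodes with nonnegative weights, the log-ratio of the two distributions equals, up to a bounded error, the cost of a minimum feedback arc set. A consistent test of acyclicity follows.

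## I. Introduction

The structured statistical model (SSM) of Mishra, Wang, Johnson and Mitra [1] joins ordinal nodes to exponential family nodes in a bipartite directed acyclic graph (DAG). The direction of a single edge is identifiable [1], and Mishra and Mitra [2] orient every edge of a given skeleton at every parameter value. Both works assume that there is no feedback, and [1] enforces this with the DAGMA constraint $h(\mathbf W)=0$ [3]. Yet a severity grade can change a contact count that in turn changes the grade. We ask whether $h(\mathbf W)=0$ can be read from the distribution of a single cross-section.

Following [4]–[6], we give meaning to a cyclic graph by updating its nodes one at a time. Inference from snapshots of such dynamics was studied for Ising models in [7]. For stationary diffusions, the drift is identifiable on a given graph without two-cycles, in the linear Gaussian case [8] and, under a convexity condition, in the nonlinear case [9]. Linear systems with two-cycles are treated in [10], and linear non-Gaussian dynamics are generically identifiable up to time scale on every connected graph [11]. These results rely on the stationarity equation of a specified process. Cycles can also be found in linear non-Gaussian simultaneous equations [12]. To our knowledge, no earlier result covers the mixed model or decides acyclicity under unknown, nonstationary timing.

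Our starting point is the distinction between boundary and interior categories in [1, Lemma 2]. An extreme measurement pushes an ordinal child to a boundary category. It is also most easily produced by an ordinal parent in a boundary category. Extreme measurements and interior grades therefore coexist easily only when each variable last responded *before* its parents took their present values. Such an order exists exactly when the graph is acyclic. Extremes are used in a different way in [13], to order the nodes of a heavy-tailed DAG.

This paper makes four contributions:

1. We characterize acyclicity by one inequality, valid at every parameter value, and extend the criterion to partially observed graphs.
2. For Poisson and Gaussian nodes, we determine the joint density up to constant factors and relate it to minimum feedback arc sets.
3. We show that no equilibrium with feedback reproduces a DAG model of [1].
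4. We give a consistent test of acyclicity that fits no parameters and searches over no graphs.

## II. Background

Let $\mathcal G$ be a directed graph on $d$ nodes, $\mathcal V=\mathcal V_{\rm ord}\cup\mathcal V_{\rm exp}$, with $m=|\mathcal V_{\rm exp}|\ge1$. The weight $w_{uv}$ is nonzero exactly when $u\to v$. As in [1], edges join only nodes of different types. Directed cycles are allowed, including two-cycles. We write $\mathcal G[S]$ for the subgraph induced by $S$. The state is $\mathbf Z=(\mathbf X,\mathbf Y)$, with ordinal coordinates $X_i$ and exponential family coordinates $Y_j$.

### A. Ordinal Nodes

Node $i$ takes values in $\{1,\dots,s_i\}$ and has cutpoints $-\infty=\gamma_{i,0}<\dots<\gamma_{i,s_i}=\infty$. Its mechanism is the ordered logit [14],

$$L_i(k\mid u)=\sigma(\gamma_{i,k}-u)-\sigma(\gamma_{i,k-1}-u),\qquad u=\sum_j w_{ji}y_j,$$

where $\sigma$ is the logistic function.

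### B. Exponential-Family Nodes

The mechanism of node $j$ has density

$$K_j(y\mid\mathbf x)=H_j(y)\exp\{\eta_j(\mathbf x)T_j(y)-a_j(\eta_j(\mathbf x))\},\qquad \eta_j(\mathbf x)=g_j\Big(c_j+\sum_i w_{ij}x_i\Big).$$

We use $K_j(\cdot\mid\mathbf x)$ for the corresponding measure as well. The link $g_j$ is strictly increasing, since a decreasing link can be made increasing by changing signs. The intercept $c_j$ also supplies the free parameter of a root node.

### C. Timing

Each individual has an unobserved *history* $(\mathbf Z^0,\omega)$. Here $\mathbf Z^0$ is an initial state and $\omega$ is a finite word in the alphabet $\mathcal V$ that contains every node. The word is read from left to right. At each letter, that node is redrawn from its mechanism, using the current values of its parents and fresh randomness. Only the final state is recorded. Its law is $P$, its marginals are $\nu_v$, and $\bar\nu_j(t)=P(Y_j>t)$. The law of the history is unknown, and $\mathbf Z^0$ and $\omega$ may be dependent.

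Two special cases are useful.

- The *static* SSM of [1] arises when $\mathcal G$ is a DAG and $\omega$ is a topological order.
- An *equilibrium* is the stationary law of the chain whose letters are drawn independently with probabilities $\lambda_v>0$.

The equilibrium exists and is unique, because updating all of $\mathcal V_{\rm exp}$, then $\mathcal V_{\rm ord}$, then $\mathcal V_{\rm exp}$ gives a Doeblin minorization. To represent it by a history, take the shortest final stretch of letters that contains every node, and extend it backward by an independent geometric number of letters.

## III. Identifiability

For $S\subseteq\mathcal V$, define

$$\rho_S=\inf_{\mathbf x,\mathbf t}\ \frac{P(X_i=x_i\text{ and }Y_j>t_j\text{ for all }i,j\in S)}{\prod_{i\in S}\nu_i(x_i)\prod_{j\in S}\bar\nu_j(t_j)},\tag{1}$$

where $i$ ranges over ordinal nodes and $j$ over exponential family nodes. This number depends only on the marginal law on $S$. Summing over categories and sending thresholds to $-\infty$ shows that $\rho_S\ge\rho_{S'}$ for $S\subseteq S'$.

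**Assumption 1.** (i) Every $s_i\ge3$. (ii) The support of every $Y_j$ is unbounded above, and $T_j(y)\to\infty$ as $y\to\infty$. (iii) Every finite word is a suffix of $\omega$ with positive probability.

Part (ii) covers six of the seven families in [1, Table I]: exponential, Poisson, Gaussian, Pascal and both gamma families. Part (iii) says that no order of events is ruled out. It holds in equilibrium, and it also permits rates that differ between individuals or change over time. It fails for the static SSM, which is treated in Theorem 4.

Assumption 1 is in force unless stated otherwise. The positive constants $c,C$ may depend on the model and may change from line to line.

**Lemma 1.** *Fix $j\in\mathcal V_{\rm exp}$.*

*(a) If $\eta<\eta'$, the probability of $(t,\infty)$ under $\eta$ is $o(1)$ times that under $\eta'$ as $t\to\infty$. Hence a finite mixture determines its set of natural parameters.*

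*(b) The marginal $\nu_j$ is a mixture of all the laws $K_j(\cdot\mid\mathbf x)$ with positive weights. In particular, $K_j(\cdot\mid\mathbf x)\le C\nu_j$.*

*(c) If $\mathbf x$ maximizes $\eta_j$, then $K_j((t,\infty)\mid\mathbf x)\ge c\,\bar\nu_j(t)$ for all $t$. If $i\to j$ and $x_i=2$, then $K_j((t,\infty)\mid\mathbf x)=o(\bar\nu_j(t))$.*

*Proof.* (a) The ratio of the densities is a constant times $e^{-(\eta'-\eta)T_j(y)}$, which tends to zero. In a vanishing linear combination of distinct members of the family, the coefficient of the largest parameter must therefore vanish. So distinct members are linearly independent.

(b) The weight of $\mathbf x$ is the probability that the ordinal vector equals $\mathbf x$ at the last update of $j$. It is positive because $L_i>0$ and $\omega$ can end with all ordinal nodes followed by $j$.

(c) The first claim follows from (a) and (b) for large $t$. For $t\le t_0$, the left side is at least $K_j((t_0,\infty)\mid\mathbf x)>0$. For the second claim, category 2 is interior, so $\mathbf x$ does not maximize $\eta_j$, and (a) and (b) apply. ∎

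**Lemma 2.** *Each $\log L_i(k\mid\cdot)$ is finite and 1-Lipschitz, and*

$$L_i(2\mid u)\le Ce^{-|u|},\qquad L_i(2\mid u)\le CL_i(1\mid u),\qquad L_i(s_i-1\mid u)\le CL_i(s_i\mid u).$$

*For $u\ge0$, we have $-\log L_i(k\mid u)=u\,\mathbf 1\{k<s_i\}+O(1)$.*

*Proof.* All claims follow from the identity

$$L_i(k\mid u)=(1-e^{\gamma_{i,k-1}-\gamma_{i,k}})\,\sigma(\gamma_{i,k}-u)\,\sigma(u-\gamma_{i,k-1}),$$

together with $\log\sigma(z)=\min(z,0)+O(1)$ and $0<(\log\sigma)'<1$. ∎

**Lemma 3.** *If $\mathcal G[S]$ contains a directed cycle, then $\rho_S=0$.*

*Proof.* Label the exponential family nodes of $S$ as $1,\dots,r$. For each $N\ge1$, choose thresholds $N\le t_1\le\dots\le t_r$ recursively so that

$$\bar\nu_b(t_a/N)\le\bar\nu_b(t_b)/N\qquad\text{for all }b<a.\tag{2}$$

Let $A_N$ be the event that $X_i=2$ for every ordinal $i\in S$ and $Y_a>t_a$ for every $a\le r$. Put $\Pi_N=\prod_a\bar\nu_a(t_a)$. We show that $P(A_N)/\Pi_N\to0$.

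Condition on the history, which fixes the positions of all updates. By Lemma 1(b), every draw of a node $j$ has conditional law at most $C\nu_j$ given the past. Hence $P(A_N\mid\mathbf Z^0,\omega)\le C\Pi_N$, uniformly in the history. By dominated convergence, it suffices to prove the limit for each fixed history.

Among the nodes of the cycle, let $v$ be the one whose last update comes latest. At that update, its predecessor on the cycle already holds its final value.

Suppose first that $v\in\mathcal V_{\rm exp}$. On $A_N$, its predecessor equals 2. By Lemma 1(c), the last draw of $v$ then exceeds $t_v$ with conditional probability $o(\bar\nu_v(t_v))$. Bounding the other final draws by Lemma 1(b) gives $o(\Pi_N)$.

Now suppose that $v=i\in\mathcal V_{\rm ord}$. Let $B$ be the set of nodes among $1,\dots,r$ whose last update precedes that of $i$. It contains a parent of $i$. At the last update of $i$, the current value of each $Y_j$ is either its initial value or a draw at a fixed position. For $j\in B$, it is the final value. Applying Lemma 1(b) to these draws, and to the final draws that come later, gives

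$$P(A_N\mid\mathbf Z^0,\omega)\le C\,\Pi_N\ \mathbb E\,L_i\Big(2\ \Big|\ \sum_jw_{ji}\tilde Y_j\Big).\tag{3}$$

Here the $\tilde Y_j$ are independent. For $j\in B$, the law of $\tilde Y_j$ is $\nu_j$ conditioned on $(t_j,\infty)$. For $j\notin B$, it is $\nu_j$ or the point mass at $Z_j^0$, and does not depend on $N$.

Let $a$ be the largest parent of $i$ in $B$. By (2), with probability at least $1-r/N$ we have $0<\tilde Y_b\le t_a/N$ for all $b\in B$ with $b<a$. On that event, for large $N$,

$$\Big|\sum_{b\in B}w_{bi}\tilde Y_b\Big|\ge t_a\Big(|w_{ai}|-\frac1N\sum_j|w_{ji}|\Big)\ge cN.\tag{4}$$

The predictor in (3) therefore diverges in absolute value, in probability. By Lemma 2, the expectation tends to zero. ∎

Call $S$ *closed* if no ordinal node outside $S$ has two edges into $S$ with weights of opposite signs. Every set containing $\mathcal V_{\rm ord}$ is closed, and so is every pair of nodes of different types.

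**Lemma 4.** *If $S$ is closed and $\mathcal G[S]$ is acyclic, then $\rho_S>0$. If moreover $S=\mathcal V$, then $P\ge c\bigotimes_v\nu_v$.*

*Proof.* Let $v_1,\dots,v_r$ be a topological order of $\mathcal G[S]$. Consider the word that lists the ordinal nodes outside $S$ and continues with the blocks

$$(v_1\cdots v_r)\,(v_1\cdots v_{r-1})\cdots(v_1v_2)\,(v_1).$$

Since $S$ is closed, each ordinal node outside $S$ has a boundary category that maximizes $\eta_j$ for all of its children $j\in S$ at once. For large $M$, the following event has positive probability: $\omega$ ends with this word, and when the blocks begin, the outside ordinal nodes are in those categories and the outside exponential family nodes lie in $[-M,M]$. Enlarge $M$ so that every $K_j([-M,M]\mid\mathbf x)$ is positive. Work on this event, and condition on the history and on all draws before the blocks.

The nodes outside $S$ are now frozen. Every update in a block reads only frozen values and values drawn earlier in the same block, so the blocks are independent. The final value of $v_a$ is the last draw of the block that ends in $v_a$. Hence the final values on $S$ are conditionally independent.

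Within a block, prescribe any values for the ordinal draws, and require the exponential family draws before the last letter to lie in $[-M,M]$. This has probability at least $c$, because each $L_i$ is bounded below on bounded sets. Thus an ordinal node of $S$ takes each value with probability at least $c$. Likewise, an exponential family node $j\in S$ has law at least $cK_j(\cdot\mid\mathbf x)$ for every $\mathbf x$ that agrees with the frozen values.

One such $\mathbf x$ maximizes $\eta_j$, so Lemma 1(c) and independence give $\rho_S>0$. If $S=\mathcal V$, every $\mathbf x$ is allowed, and averaging over $\mathbf x$ shows that the law of $j$ is at least $c\nu_j$. ∎

**Theorem 1.** *At every parameter value, and for every law of the history satisfying Assumption 1, the following are equivalent:*

1. *$\mathcal G$ is acyclic.*
2. *$P\ge c\bigotimes_v\nu_v$ for some $c>0$.*
3. *$\rho_{\mathcal V}>0$.*

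*In particular, a cyclic and an acyclic model never have the same law, even if their families, links and timings differ.*

*Proof.* Lemma 4 gives $1\Rightarrow2$, definition (1) gives $2\Rightarrow3$, and Lemma 3 gives $3\Rightarrow1$. ∎

**Theorem 2.** *Suppose that only the nodes in $S$ are observed.*

*(a) If $\rho_S>0$, then $\mathcal G[S]$ is acyclic. If $\rho_S=0$, then $\mathcal G$ has a cycle whose exponential family nodes are all observed.*

*(b) If $S$ is closed, then $\mathcal G[S]$ is acyclic if and only if $\rho_S>0$.*

*(c) An ordinal node $i$ and an exponential family node $j$ form a two-cycle if and only if $\rho_{\{i,j\}}=0$, whatever the rest of the graph may be.*

*Proof.* Parts (b) and (c), and the first claim of (a), are Lemmas 3 and 4. If $\rho_S=0$, then $\rho_{S\cup\mathcal V_{\rm ord}}=0$, and (b) applies to this closed set. ∎

Hidden confounders and mediators in an acyclic graph therefore never produce a false sign of feedback. When all nodes are observed, $P$ determines which sets of exponential family nodes meet every cycle. If the outgoing weights of each ordinal node share a sign, then every $S$ is closed, and the numbers $\rho_S$ identify all feedback vertex sets.

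For two nodes, we recover the whole graph.

**Corollary 1.** *For a known family of $Y$, the graphs $X\to Y$, $Y\to X$, $X\rightleftarrows Y$ and the empty graph give disjoint sets of laws.*

*Proof.* By Lemma 1, the edge $X\to Y$ is present exactly when the law of $Y$ mixes more than one member of the family. If it is present, Theorem 1 decides whether the reverse edge is. If it is absent, the empty graph makes $X$ and $Y$ independent. The graph $Y\to X$ does not, because it gives $P(X=k\mid Y=y)=\theta L(k\mid wy)+b_k$. Here $b_k$ is a constant and $\theta>0$ is the probability that $X$ is updated last. ∎

We next measure how far $P$ falls below the product of its marginals. The result has the form of the least-cost-path estimates of Freidlin and Wentzell [15], but involves no small-noise limit. Below, $\asymp$ and $O(1)$ are uniform in $(\mathbf x,\mathbf y)$.

**Theorem 3.** *Let every exponential family node be Poisson or Gaussian, with $g_j(u)=u$ and $T_j(y)=y$. Suppose that $\mathbf Z^0$ has finite exponential moments of all orders, as it does in equilibrium.*

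*(a) The law $P$ has a density satisfying*

$$p(\mathbf x,\mathbf y)\asymp\max\ \prod_{a=1}^m\Bigg[K_{j_a}(y_{j_a}\mid\mathbf x^a)\prod_{i:\,x_i^{a+1}\ne x_i^a}L_i\Big(x_i^{a+1}\ \Big|\ \sum_{b\le a}w_{j_bi}\,y_{j_b}\Big)\Bigg].\tag{5}$$

*The maximum is over orderings $j_1,\dots,j_m$ of $\mathcal V_{\rm exp}$ and ordinal vectors $\mathbf x^1,\dots,\mathbf x^m$, with $\mathbf x^{m+1}=\mathbf x$.*

*(b) Suppose also that all weights are nonnegative. For $\mathbf y\ge0$, give the edges the costs*

$$\kappa(i\to j)=w_{ij}(s_i-x_i)\,y_j,\qquad \kappa(j\to i)=w_{ji}\,\mathbf 1\{x_i<s_i\}\,y_j.$$

*Then*

$$-\log\frac{p(\mathbf x,\mathbf y)}{\prod_i\nu_i(x_i)\prod_j\nu_j(y_j)}=\min_F\sum_{e\in F}\kappa(e)+O(1),\tag{6}$$

*where $F$ ranges over the edge sets whose removal makes $\mathcal G$ acyclic.*

*Proof.* (a) Fix a history, and list $\mathcal V_{\rm exp}$ as $j_1,\dots,j_m$ in the order of last updates. Let $P^{\mathbf y}$ govern the process in which the last draw of each $j$ is replaced by $y_j$. The joint density of all draws is a product of mechanisms, so

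$$p(\mathbf x,\mathbf y\mid\mathbf Z^0,\omega)=\sum_{\mathbf x^1,\dots,\mathbf x^m}P^{\mathbf y}(E)\prod_aK_{j_a}(y_{j_a}\mid\mathbf x^a).\tag{7}$$

Here $E$ is the event that the ordinal vector equals $\mathbf x^a$ at the last update of $j_a$ for every $a$, and equals $\mathbf x$ at the end. Write $u_{a,i}=\sum_{b\le a}w_{j_bi}y_{j_b}$ and $\bar w=\max|w_{uv}|$.

For the upper bound, suppose that $x_i^{a+1}\ne x_i^a$. Then $E$ requires an update of $i$ between the last updates of $j_a$ and $j_{a+1}$, or after that of $j_m$ if $a=m$. The last such update must return $x_i^{a+1}$. By Lemma 2, its conditional probability of doing so is at most

$$L_i(x_i^{a+1}\mid u_{a,i})\exp\Big(\bar w\sum_{b>a}|Y^-_{j_b}|\Big),$$

where the current values $Y^-_{j_b}$ are initial values or unreplaced draws.

There are at most $d^2$ such updates. Integrate from the last letter to the first, using this bound at each of them and dropping the other requirements of $E$. At most $d^3$ unreplaced draws acquire a factor. Each factor is at most $e^{d^2\bar w|Y|}$, whose conditional mean is bounded for Poisson and Gaussian laws. The initial values contribute at most $\exp(d^2\bar w\sum_j|Z_j^0|)$, which is integrable. Averaging (7) over histories gives the upper bound, since there are finitely many orderings and ordinal vectors.

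For the lower bound, fix an ordering and vectors $\mathbf x^a$. Let $D_0$ list all ordinal nodes, and let $D_a$ list those with $x_i^{a+1}\neq x_i^a$. With positive probability, $\omega$ ends with

$$D_0\ \ j_1\,(j_2\cdots j_m)\,D_1\ \ j_2\,(j_3\cdots j_m)\,D_2\ \cdots\ j_m\,D_m$$

and the block $D_0$ produces $\mathbf x^1$. This probability does not depend on $\mathbf y$. Each draw in parentheses lies in $[-1,1]$ with conditional probability at least $c$. Given this, Lemma 2 shows that each $i\in D_a$ takes the value $x_i^{a+1}$ with probability at least $cL_i(x_i^{a+1}\mid u_{a,i})$. Substituting in (7) proves (5).

(b) For $y\ge0$, Lemma 1(b) gives $\nu_j(y)\asymp K_j(y\mid\mathbf s)$, where $\mathbf s=(s_i)_i$. Hence

$$K_j(y\mid\mathbf x^a)/\nu_j(y)\asymp\exp\Big(-y\sum_iw_{ij}(s_i-x_i^a)\Big).$$

By (5) and Lemma 2, the left side of (6) is, up to $O(1)$, the minimum of

$$\sum_i\sum_{a=1}^m\Big[w_{ij_a}(s_i-x_i^a)y_{j_a}+u_{a,i}\,\mathbf 1\{x_i^{a+1}\ne x_i^a,\ x_i^{a+1}<s_i\}\Big].$$

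For a fixed ordering, the term of each $i$ can be minimized separately. Let $a$ be the last index at which $x_i^{a+1}\ne x_i^a$, with $a=0$ if there is none. The term of $i$ is at least

$$\sum_{b\le a}\kappa(j_b\to i)+\sum_{b>a}\kappa(i\to j_b).\tag{8}$$

Conversely, for any $a\in\{0,\dots,m\}$, the value (8) is attained by taking $x_i^b=s_i$ for $b\le a$ and $x_i^b=x_i$ for $b>a$.

Now insert $i$ into the ordering after the first $a$ exponential family nodes. Then (8) is the cost of the edges at $i$ that point forward. The overall minimum is therefore the least total cost of forward edges over all linear orders of $\mathcal V$. Deleting the forward edges of an order leaves a DAG, and every DAG has an order with no forward edges. This proves (6). ∎

The static SSM has rigid timing, and Theorem 1 does not apply to it. For example, the static law of $X\to Y$ has $\rho_{\mathcal V}=0$. It still cannot be confused with an equilibrium.

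**Theorem 4.** *Under Assumption 1(i) and (ii), the static law of a DAG with at least one edge is not the equilibrium of any model with the same families and links.*

*Proof.* Suppose that the two laws both equal $P$, and mark the equilibrium model by primes. Let $\pi$ be the law of $\mathbf X$, which has full support. For a pair $(i,j)$, stationarity gives

$$P_{ij}=\theta R'+(1-\theta)Q',\qquad\theta=\frac{\lambda_i}{\lambda_i+\lambda_j},\tag{9}$$

where $R'$ and $Q'$ are the laws of $(X_i,Y_j)$ after one more update of $i$ and of $j$, respectively. Thus $Q'(k,\cdot)=\sum_{\mathbf x:\,x_i=k}\pi(\mathbf x)K'_j(\cdot\mid\mathbf x)$. If $i\to j$ in the static DAG, then $P_{ij}$ is given by the same formula with $K_j$ in place of $K_j'$.

Both models express $\nu_j$ as a mixture over all $\mathbf x$ with positive weights. By Lemma 1(a), their linear predictors for $j$ take the same set of values. They therefore have the same maximum $\xi^*$ and the same range:

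$$\sum_i(s_i-1)|w_{ij}|=\sum_i(s_i-1)|w'_{ij}|.\tag{10}$$

Let $i\to j$ be a static edge. Put $k=1$ if $w_{ij}>0$, and $k=s_i$ otherwise. The largest predictor in the mixture $P_{ij}(k,\cdot)$ is $\xi^*-(s_i-1)|w_{ij}|$. The largest in $Q'(k,\cdot)$ is $\xi^*-(s_i-1)|w'_{ij}|$ if $w_{ij}w_{ij}'>0$, and $\xi^*$ otherwise. Since $P_{ij}\ge(1-\theta)Q'$, Lemma 1(a) forces $w_{ij}w'_{ij}>0$ and $|w'_{ij}|\ge|w_{ij}|$. By (10), $w_{ij}'=w_{ij}$ for every $i$. Equality of the maxima then gives $K'_j=K_j$.

If a static edge $i\to j$ exists, it follows that $Q'=P_{ij}$, and (9) gives $R'=P_{ij}$. Let $k'$ be the category adjacent to $k$. Lemma 2 gives $R'(k',\cdot)\le CR'(k,\cdot)$. But Lemma 1(a) gives $P_{ij}(k,(t,\infty))=o(P_{ij}(k',(t,\infty)))$, a contradiction.

Hence no edge leaves an ordinal node in either graph. The primed graph is then acyclic, so $\rho_{\mathcal V}>0$. In the static model, the $Y_j$ are independent and some edge $j\to i$ exists. By Lemma 2, $P(X_i=2\mid Y_j>t)\to0$, so $\rho_{\mathcal V}=0$, again a contradiction. ∎

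The static law of the empty graph is a product, so by Theorem 1 it is not a cyclic equilibrium either.

## IV. An Algorithm for Feedback Detection

The proof of Lemma 3 uses one sequence of events for all graphs. A test therefore needs only $d+1$ counts, and runs in $O(nd)$ time on $n$ independent records.

**Algorithm 1 (test of acyclicity).**

1. Label $\mathcal V_{\rm exp}$ as $1,\dots,m$ in any order. Set $t_m=(\log n)^{1/3}$ and $t_a=t_{a+1}^{1/3}$ for $a<m$.
2. Compute the ratio in (1) at $\mathbf x=(2,\dots,2)$ and these thresholds, using empirical frequencies. Call it $\hat r_n$, with $0/0=0$.
3. Report a cycle if $\hat r_n\le1/\log\log n$. Otherwise report a DAG.

**Theorem 5.** *Let every exponential family node belong to one of the six families listed after Assumption 1, and let $\mathbf Z^0$ have finite mean. Almost surely, Algorithm 1 is correct for all large $n$.*

*Proof.* For these families, $e^{-Ct^2}\le\bar\nu_j(t)\le e^{-ct}$ and $T_j(t)\ge\log t$ for large $t$. Let $r_n$ be the population version of $\hat r_n$. It is bounded by Lemma 1(b), and its denominator is $n^{-o(1)}$. By Hoeffding's inequality and the Borel–Cantelli lemma, all $d+1$ frequencies are eventually within $n^{-1/3}$ of their means. Hence $\hat r_n-r_n=O(n^{-1/4})$ almost surely.

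If $\mathcal G$ is acyclic, then $r_n\ge\rho_{\mathcal V}>0$, and the claim follows.

If $\mathcal G$ has a cycle, put $N=\sqrt{t_1}$. For $b<a$ we have $t_a/N\ge t_b^{5/2}$, so the tail bounds imply (2) for large $n$. We now quantify the two cases of Lemma 3. In the first, the density ratio in Lemma 1(a) makes the small factor $O(t_1^{-c})$. In the second, Markov's inequality shows that the terms with $j\notin B$ exceed half of the bound (4) with probability at most $C(1+\sum_j|Z^0_j|)/N$. Together with (4) and Lemma 2, this makes the expectation in (3) $O(1/N)$ after averaging over histories. Thus $r_n=O((\log n)^{-c})=o(1/\log\log n)$. ∎

This is an asymptotic guarantee for each fixed model. The thresholds are chosen to work for all of these families and all signs, and we make no claim about performance at practical sample sizes.

## V. Examples and Discussion

*A cycle of length four.* Take $X_1\to Y_1\to X_2\to Y_2\to X_1$, with Poisson counts, four categories and unit weights. When $x_1,x_2<4$, formula (6) shows that the ratio of the joint law to the product of its marginals is of order $e^{-\min(y_1,y_2)}$. By Theorem 2, every proper subset $S$ has $\rho_S>0$. The criterion thus singles out exactly the nodes of the loop.

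*Robustness.* Suppose that records are retained with a probability in $[\varepsilon,1]$ that depends arbitrarily on the state, as in case-control sampling. Every probability in (1) changes by a factor in $[\varepsilon,1/\varepsilon]$, so the conclusions of Theorems 1 and 2 persist. The criterion is also unchanged by strictly increasing recodings of the $Y_j$. Lemmas 3 and 4 use only that $L_i$ is positive and continuous and that $L_i(2\mid u)\to0$ as $|u|\to\infty$. Theorems 1 and 2 therefore hold for the ordered probit as well.

*Three categories are necessary.* Let $X\in\{1,2\}$. Let $Y$ have the unit-variance Gaussian density $\varphi_-$ with mean $-1$ when $X=1$, and $\varphi_+$ with mean $+1$ when $X=2$. Compare two equilibria.

- In the first, $X\rightleftarrows Y$. The node $X$ is updated with probability $1/4$, and is then set to 1 with probability $\sigma(2y)=\varphi_+(y)/(\varphi_+(y)+\varphi_-(y))$.
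- In the second, $X\to Y$. The node $X$ is updated with probability $1/2$, by a fair coin.

Substitution shows that both chains have the stationary density

$$p(1,y)=\tfrac38\varphi_-(y)+\tfrac18\varphi_+(y),\qquad p(2,y)=\tfrac18\varphi_-(y)+\tfrac38\varphi_+(y).$$

With a binary node, feedback can therefore be undetectable by any method.

*Some irregularity of timing is necessary.* If $X\rightleftarrows Y$ and every word ends with $XY$, the final law has the form $\pi(x)K(y\mid x)$. This is exactly a static law of $X\to Y$.

*Unboundedness and the bipartite structure matter.* If all variables have finite support, then $P$ is a strictly positive finite table, and $\rho_{\mathcal V}>0$ for every graph. The criterion thus fails for binomial nodes, and it would fail for a cycle made of ordinal nodes alone. Whether another criterion works at every parameter value for binomial nodes is left open.

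## VI. Conclusions

In the bipartite ordinal and exponential family model, acyclicity is a property of the observed distribution. Given three categories, unbounded measurements and irregular timing, a graph is a DAG exactly when its law dominates a positive multiple of the product of its marginals. This holds at every parameter value, and each two-cycle can be read from the law of its own two variables. For Poisson and Gaussian nodes with nonnegative weights, the shortfall is the cost of the cheapest way to break all cycles. We have not shown that the entire graph is identifiable under unknown timing when $d>2$, and that is the natural next question.
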